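# AMBIGUITY AS INITIAL ERROR: A TELESCOPING PROOF OF THE FINITE-BUDGET TRANSPORT BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem on Physics-Aligned Finite Maps (PAFM) bounds the Wasserstein error of a deterministic sampler that imitates a random teacher path. Its original proof derives a nonlinear recursion between optimal transport costs and then solves it with an auxiliary inequality. We prove the same terminal bound by one telescoping sum. The idea is to add all of the teacher's future noise to the current error. The norm of the resulting vector grows at each step by at most the weighted map error. It starts at the square root in the theorem and ends at the terminal error. The hypotheses and constants are unchanged, and the theorem's one-step inequality follows from the first line of the same calculation.

## 1 INTRODUCTION

A sampler trained by next-state regression makes two kinds of error. It may miss the conditional mean of the next teacher state, and it cannot reproduce the fluctuation around that mean. Lyu & Zhan (2026) show that errors of the first kind add linearly along a rollout, whereas errors of the second kind add in quadrature, together with the initial mismatch.

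Their proof has two stages. The first couples sampler and teacher optimally at each step and obtains a recursion $e_{k+1}^2\le(\ell_ke_k+b_k)^2+V_k$. This recursion nests the two kinds of error inside each other. The second stage separates them again by repeated use of

$$\sqrt{(u+v)^2+w^2}\le\sqrt{u^2+w^2}+v. \tag{1}$$

We avoid the nesting by counting the teacher's fluctuations as part of the initial error. When a fluctuation occurs, it moves from the future part of a sum to the present part, and the sum does not change. Only the map errors remain to be added.

This note makes two contributions. **(I)** We prove the transport theorem at full strength, with no nonlinear recursion to solve (§3). **(II)** We record that the other proposition of the same paper, the curvature–ambiguity bound, follows from one use of Jensen's inequality (Appendix A).

## 2 RELATED WORK

**Conditional centering.** The closest work is Appendix A of Lyu & Zhan (2026). It contains the theorem and the only earlier proof of it known to us. It also observes that resampling the teacher's transitions preserves its marginals. Conditional resampling and orthogonality, which both proofs use, appear in the study of convex order (Alfonsi & Jourdain, 2020, Eq. 2.2; Acciaio & Pammer, 2022).

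**Accumulation of local errors.** The distinction between bias and centered noise underlies Milstein's mean-square analysis; see Tretyakov & Zhang (2013). Altschuler & Chewi (2024, Appendix B.3) treat a Wasserstein version with Young's inequality, which loses constants. Dalalyan & Karagulyan (2019, Lemma 1) bound the recursion above for constant coefficients and a strict contraction. Both works go through a recursion for the squared error.

**Perturbed states.** Adding a weighted sum of future noise to an iterate is a classical device in stochastic approximation (Kushner & Yin, 2003). Weighting local errors by later Lipschitz constants and summing them is standard for ODE solvers (Hairer et al., 1993). Our contribution is to combine these two devices so that they give the PAFM bound exactly.

## 3 METHOD

### 3.1 SETTING

Write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$. By definition, $W_2(\mu,\nu)$ is the infimum of $\|U-U'\|$ over all couplings $U\sim\mu$, $U'\sim\nu$.

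**Teacher.** Let $X_0,\dots,X_N$ be square-integrable random vectors in $\mathbb R^d$ with marginals $\mu_k$. Their joint law is arbitrary, so the completed heat bridge of PAFM is included. Let $K_k(x,\cdot)$ be the conditional law of $X_{k+1}$ given $X_k=x$, and put

$$m_k(x)=\mathbb E[X_{k+1}\mid X_k=x],\qquad V_k=\|X_{k+1}-m_k(X_k)\|^2.$$

The last marginal is the law of $P(X_{\rm data})$, where $X_{\rm data}\sim p_{\rm data}$ is square-integrable and $P$ is the measurable re-completion map. Put $\eta_{\rm data}=\|P(X_{\rm data})-X_{\rm data}\|$.

**Sampler.** Starting from a law $\widehat\mu_0$ with finite second moment, measurable maps $T_k$ produce $\widehat\mu_{k+1}=(T_k)_\#\widehat\mu_k$. Put

$$e_k=W_2(\widehat\mu_k,\mu_k),\qquad b_k=\|T_k(X_k)-m_k(X_k)\|.$$

Assume that $T_k$ is $\ell_k$-Lipschitz on some set of full measure for both $\mu_k$ and $\widehat\mu_k$. It has linear growth on that set, so all variables below are square-integrable. Define

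$$w_k=\prod_{j=k+1}^{N-1}\ell_j\quad(-1\le k\le N-1),\qquad w_{\rm init}=w_{-1}.$$

Thus $w_{N-1}=1$ and $w_k\ell_k=w_{k-1}$.

### 3.2 THE TRANSPORT BOUND

**Proposition (finite-budget transport error; Lyu & Zhan, 2026).** In this setting,

$$W_2(\widehat\mu_N,p_{\rm data})\le\sum_{k=0}^{N-1}w_kb_k+\Big(w_{\rm init}^2e_0^2+\sum_{k=0}^{N-1}w_k^2V_k\Big)^{1/2}+\eta_{\rm data}, \tag{2}$$

and, for $0\le k<N$,

$$e_{k+1}^2\le(\ell_ke_k+b_k)^2+V_k. \tag{3}$$

*Proof.* Take any coupling $(\widehat X_0,Y_0)$ of $\widehat\mu_0$ and $\mu_0$. Set $\widehat X_{k+1}=T_k(\widehat X_k)$ and, given $\mathcal F_k=\sigma(\widehat X_0,Y_0,\dots,Y_k)$, draw $Y_{k+1}$ from $K_k(Y_k,\cdot)$. Then $(Y_k,Y_{k+1})$ has the law of $(X_k,X_{k+1})$, and the vectors $\delta_k=Y_{k+1}-m_k(Y_k)$ are martingale differences with $\|\delta_k\|^2=V_k$. By orthogonality, the future noise $S_k=\sum_{j=k}^{N-1}w_j\delta_j$ satisfies

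$$\|U+S_k\|^2=\|U\|^2+\sum_{j=k}^{N-1}w_j^2V_j\qquad\text{for every }U\in L^2(\mathcal F_k). \tag{4}$$

Let $\Phi_k=\|w_{k-1}(Y_k-\widehat X_k)+S_k\|$. Then

$$\begin{aligned}
\Phi_{k+1}&=\big\|w_k\big(m_k(Y_k)-T_k(\widehat X_k)\big)+S_k\big\| &&\text{(move $w_k\delta_k$ into the sum)}\\
&\le w_kb_k+\big\|w_k\big(T_k(Y_k)-T_k(\widehat X_k)\big)+S_k\big\| &&\text{(triangle inequality)}\\
&\le w_kb_k+\Phi_k &&\text{(Lipschitz bound and Eq. 4).}
\end{aligned} \tag{5}$$

Sum over $k$ and evaluate $\Phi_0$ by Eq. 4:

$$\|Y_N-\widehat X_N\|=\Phi_N\le\sum_kw_kb_k+\Big(w_{\rm init}^2\|Y_0-\widehat X_0\|^2+\sum_kw_k^2V_k\Big)^{1/2}. \tag{6}$$

A final draw from the conditional law of $X_{\rm data}$ given $P(X_{\rm data})=Y_N$ produces a sample of $p_{\rm data}$ at $L^2$ distance $\eta_{\rm data}$ from $Y_N$. Adding this distance and taking the infimum over initial couplings gives Eq. 2.

Eq. 3 concerns a single transition, so we may relabel it as $k=0$, $N=1$. The first line of Eq. 5 and Eq. 4 give

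$$e_1^2\le\Phi_1^2=\|m_0(Y_0)-T_0(\widehat X_0)\|^2+V_0\le\big(b_0+\ell_0\|Y_0-\widehat X_0\|\big)^2+V_0,$$

and the same infimum finishes the proof. □

**Fine grids.** Suppose the step lengths $h_k$ sum to one, with $\ell_k\le1+Lh_k$ and $V_k\le M^2h_k^2$ for some $L,M\ge0$. Every weight is then at most $e^L$, and $\sum_kh_k^2\le h_{\max}:=\max_kh_k$. Eq. 2 therefore gives the consistency estimate of the original paper:

$$W_2(\widehat\mu_N,p_{\rm data})\le e^L\Big(e_0+\sum_kb_k+M\sqrt{h_{\max}}\Big)+\eta_{\rm data}.$$

## 4 COMPARISON OF THE PROOFS

**What is removed.** Table 1 compares the two routes to Eq. 2. The main saving is the whole second stage of the original argument. In Eq. 5, the three lines use the definitions of $\delta_k$, $b_k$ and $\ell_k$ in turn, and the result needs only to be summed. The proof also explains why $e_0$ and the $V_k$ share one square root: they measure orthogonal components of the single vector $w_{\rm init}(Y_0-\widehat X_0)+S_0$.

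Table 1: Ingredients of the terminal bound. Both proofs also use conditional sampling and orthogonality.

| Ingredient | Original proof | This proof |
|---|---|---|
| One-step inequality, Eq. 3 | needed first | not needed |
| Auxiliary inequality, Eq. 1 | used at every step | not needed |
| Passage to $N$ steps | unroll a nonlinear recursion | sum $\Phi_{k+1}-\Phi_k\le w_kb_k$ |
| Couplings | an optimal one at each step | one chain with an arbitrary start |
| Facts about $W_2$ | attainment, triangle inequality | the definition |

**Why the teacher is resampled.** Eq. 6 can fail if the original path is used in place of $(Y_k)$. Let $\sigma,\tau$ be independent uniform signs and take $(X_0,X_1,X_2)=(\sigma,\sigma+\tau,2\tau)$. Then $m_0$ and $m_1$ are the identity, $V_0=1$ and $V_1=2$. With $T_0=T_1=\mathrm{id}$ and $\widehat X_0=X_0$, the right side of Eq. 6 is $\sqrt3$, while $\|X_2-\widehat X_2\|=\sqrt5$.

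## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The original proof is already short, especially as it leaves the unrolling to the reader. The gain here is in the number of stages and tools, not in printed length. It concerns the terminal bound: our calculation for Eq. 3 is the known centering argument, and we claim no novelty for it.

**Conclusion.** Once future noise is counted as initial error, the finite-budget transport bound reduces to one triangle inequality per step and a telescoping sum.

## A CONSTRAINT AVERAGING BY CONVEXITY

The second proposition of Lyu & Zhan (2026) bounds the physical residual of a conditional mean. Their proof uses Taylor's formula with an integral remainder. The remainder can be avoided by adding a quadratic to make the function convex, as in the classical proof of Hölder's defect formula (Steele, 2004, Chapter 6).

Fix a step $k$ and a state $x$. Let $Y\sim K_k(x,\cdot)$ have mean $m$ and finite covariance $\Sigma$, and let the residual map $R$ satisfy $|R(Y)|\le\epsilon_{\rm dec}$ almost surely.

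**Proposition (curvature–ambiguity bound; Lyu & Zhan, 2026).** Let $R$ be $C^2$ on a convex region that contains $m$ and, almost surely, $Y$. If $|D^2R(y)[v,v]|\le M_R|v|^2$ for all $y$ in this region and all $v$, then

$$|R(m)|\le\epsilon_{\rm dec}+\frac{M_R}{2}\operatorname{tr}\Sigma.$$

*Proof.* Choose a unit vector $u$ with $\langle u,R(m)\rangle=|R(m)|$. The function $g(y)=\langle u,R(y)\rangle+\frac{M_R}{2}|y-m|^2$ has positive semidefinite Hessian on the region, so it is convex there. By Jensen's inequality,

$$|R(m)|=g(m)\le\mathbb E\,g(Y)\le\epsilon_{\rm dec}+\frac{M_R}{2}\operatorname{tr}\Sigma.\qquad\square$$
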